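# Joint Power Control and Caching in Wireless HetNets: Polynomial-Time Guarantees Against the Joint Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless heterogeneous network (HetNet), the cache placement $X$ determines the traffic on each link, and the transmit powers $S$ determine the delay of each link. Malak, Mutlu, Zhang and Yeh studied the minimization of the resulting average delay $D^o(X,S)$ over fixed multi-hop routes. Their approximation bound is $D^{\rm ub}(S)/e+(1-1/e)\min_X D^o(X,S)$, where $D^{\rm ub}$ is the delay without caching. It applies to powers fixed in advance. We give a deterministic polynomial-time algorithm whose output meets this bound, up to a factor $1+\epsilon$, for all feasible $S$ simultaneously. No condition on the signal-to-interference-plus-noise ratio (SINR) is needed.

The same algorithm has a guarantee without an offset. Whenever caching improves on optimal power control alone, the algorithm attains a fraction $1/(2\ln\Gamma+3)$ of the largest possible improvement. Here $\Gamma$ is the largest ratio of received power plus noise to noise. If P ≠ NP, the constant $1/e$ and the order $1/\log\Gamma$ are best possible. If the Unique Games Conjecture also holds, then the leading term $1/(2\ln\Gamma)$ is best possible, and $1/e$ cannot be lowered even with one cache per path.

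**Index Terms:** Wireless caching, power control, log-convexity, approximation algorithms, hardness of approximation.

## I. Introduction

Caches at small cells and users shorten the routes over which a HetNet delivers content. When links share a frequency band, caching has a second effect. A link that has lost its traffic can lower its power, which speeds up the links around it. The value of caching an item therefore depends on the powers, and the best powers depend on what is cached. This paper asks how well the two can be chosen together in polynomial time.

### A. Current State of the Art and Motivation

Caching is well understood when link delays are fixed. Shanmugam et al. [2] and Ioannidis and Yeh [3] obtain a fraction $1-1/e$ of the optimal caching gain by the pipage rounding of Ageev and Sviridenko [4]. With at most $L$ caches per request, this method gives $1-(1-1/L)^L$.

Power control is well understood when link loads are fixed. Logarithmic power variables turn many such problems into convex programs [5]. In these variables the Shannon rate is log-concave [6], and a weighted sum of transmission times is convex at every SINR [7].

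Malak, Mutlu, Zhang and Yeh [1] formulated the joint problem. Their Theorem 1 and Corollary 1 state that, for any *given* powers $S$, a relaxation followed by rounding yields a placement $X'$ with

$$
D^o(X',S)\le \frac{D^{\rm ub}(S)}{e}+\Big(1-\frac1e\Big)\min_X D^o(X,S). \tag{1}
$$

Their relaxation, called the reduced-complexity formulation (RCF), is not jointly convex. When the powers are variables, their results concern Karush–Kuhn–Tucker (KKT) points, Pareto optimality and local minima. These properties do not single out a good $S$ for (1). In Sect. IV we exhibit a Pareto optimal local minimum of RCF that attains an arbitrarily small fraction of the possible gain.

Guarantees are known for some neighboring problems. Zhang, Mutlu, Goldsmith and Yeh [8] obtain a factor $1-1/e$ for joint caching and power control with an energy objective. There the SINR enters through minimum-SINR constraints, and not through the cost. Caching has also been combined with rate allocation [9], and with compression [10], where logarithmic variables give convexity in each block separately. We know of no earlier polynomial-time algorithm for the problem of [1] that meets (1) at the best powers, or that approximates the joint gain.

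### B. Methodology and Contributions

We replace each cache miss probability $\prod_j(1-y_j)$ by $\exp(-\sum_j y_j)$. This surrogate comes from the Poisson rounding of Dughmi, Roughgarden and Yan [11]. Its use here is that its logarithm is affine, so it can be multiplied by the log-convex link delays of [6], [7] without losing convexity. Our contributions are as follows.

- **A bound that holds against all powers.** One convex program and one rounding pass give a pair $(X',S')$ whose delay is within $1+\epsilon$ of the right side of (1) *minimized over $S$* (Theorem 1). Every KKT point of this program is a global minimum of it.
- **A guarantee without an offset.** The same algorithm attains a fraction $1/(2\ln\Gamma+3)$ of the optimal gain over power control alone, whenever that gain is positive (Theorem 2). The proof rests on an interpolation between power vectors (Lemma 1).
- **Matching hardness.** If P ≠ NP, the constant $1/e$ and the order $1/\log\Gamma$ are optimal. If the Unique Games Conjecture also holds, $1/e$ and $(1+o(1))/(2\ln\Gamma)$ are optimal already on a line with one cache per path (Theorem 3). With fixed powers, that case is solved exactly by a greedy rule.

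Sect. II recalls the model. Sect. III presents the algorithm, its guarantees and their limits. Sect. IV gives a numerical example, and Sect. V concludes. Proofs are in the appendices.

## II. Wireless Caching Model

We use the model of [1]. The network is a directed graph $(V,E)$ whose links are wireless or wired. The set of wireless links is $E_w$. Node $v$ can store $c_v\in\mathbb Z_{\ge0}$ items of a catalog $\mathcal C$, and item $i$ is permanently stored at its designated sources $\mathcal S_i$. The fractional placements are

$$
\mathcal D_Y=\Big\{Y\in[0,1]^{V\times\mathcal C}:\ \sum_i y_{vi}\le c_v\ \ \forall v,\quad y_{vi}=1\ \ \forall i,\ v\in\mathcal S_i\Big\}.
$$

The placements $\mathcal D_X$ are the integral points of this set, which we assume to be nonempty.

A request $(i,p)\in\mathcal R$ has rate $\lambda_{(i,p)}>0$. It follows a simple path $p=(p_1,\dots,p_{|p|})$ that ends in $\mathcal S_i$. The first node on $p$ that stores $i$ returns the item along the reverse path. Links on no reverse path need no power, and we delete them.

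The feasible powers are $\mathcal D_S=\{S\in\mathbb R_{\ge0}^{E_w}:\sum_u s_{vu}\le\hat s_v\ \forall v\}$. Here $\hat s_v>0$ if $v$ has an outgoing wireless link, and $\hat s_v=0$ otherwise. A wireless link $\ell=(v,u)$ has

$$
\mathrm{SINR}_\ell(S)=\frac{G_{vu}s_{vu}}{I_\ell(S)},\qquad I_\ell(S)=N_u+\sum_{(j,u')\in E_w\setminus\{\ell\}}G_{ju}s_{ju'}, \tag{2}
$$

where $N_u>0$ and $G_{vu}>0$. Its delay is $d_\ell(S)=f(\mathrm{SINR}_\ell(S))$, with $f(\gamma)=1/\log_2(1+\gamma)$. A wired link has a constant delay $d_\ell>0$. We set $f(0)=\infty$ and $0\cdot\infty=0$.

Our algorithm allows any finite nonnegative gains. An instance is *geometric* if $G_{ju}=\mathrm{dist}(j,u)^{-n}$ for $j\ne u$ and $G_{uu}=0$, where $n>2$ is a fixed rational path loss exponent. Input data are rational, and geometric gains are specified by node positions. The *dynamic range* is

$$
\Gamma=\max_u\ \frac{N_u+\sum_jG_{ju}\hat s_j}{N_u}, \tag{3}
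$$

where $u$ ranges over the receivers of wireless links ($\Gamma=1$ if there are none). Thus $N_u\le I_\ell(S)\le\Gamma N_u$ on $\mathcal D_S$.

The load of link $\ell$ is

$$
w_\ell(Y)=\sum_{(i,p),\,k:\ (p_{k+1},p_k)=\ell}\lambda_{(i,p)}\prod_{j=1}^k(1-y_{p_ji}).
$$

Let $\bar w_\ell$ be the same sum with every product replaced by $1$. The delays with and without caching are

$$
D^o(Y,S)=\sum_\ell w_\ell(Y)\,d_\ell(S),\qquad D^{\rm ub}(S)=\sum_\ell\bar w_\ell\,d_\ell(S). \tag{4}
$$

## III. Joint Power Control and Caching with Global Guarantees

The problem is to minimize $D^o$ over $\mathcal D_X\times\mathcal D_S$. All our benchmarks are values of the nondecreasing function

$$
\Phi(\theta)=\inf_{X\in\mathcal D_X,\ S\in\mathcal D_S}\big[\theta D^{\rm ub}(S)+(1-\theta)D^o(X,S)\big],\qquad 0\le\theta\le1. \tag{5}
$$

| Benchmark | Meaning |
|---|---|
| $D^*=\Phi(0)$ | Jointly optimal delay |
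| $\Phi(1/e)$ | Right side of (1) at the best powers |
| $\bar D=\Phi(1)$ | Optimal delay with power control alone |

*Table I: Benchmarks.*

### A. A Jointly Convex Relaxation

Define

$$
F(Y,S)=\sum_{(i,p)\in\mathcal R}\lambda_{(i,p)}\sum_{k=1}^{|p|-1}d_{(p_{k+1},p_k)}(S)\,\exp\Big(-\sum_{j=1}^ky_{p_ji}\Big). \tag{6}
$$

This function is finite exactly when all powers are positive. Put $P_\ell=\ln s_\ell$. The budgets become the convex constraints $\sum_ue^{P_{vu}}\le\hat s_v$.

**Proposition 1. Joint log-convexity at every SINR.** *The function $\ln F$ is convex in $(Y,P)$, and its partial derivatives in these variables lie in $[-1,1]$. Every KKT point of $F$ on $\mathcal D_Y\times\mathcal D_S$ with positive powers is a global minimum of $F$.*

*Proof.* See Appendix A. ∎

> **Algorithm 1: Joint relaxation and rounding.**
>
> 1. Solve the convex program in $(Y,P)$ to find a feasible $(Y',S')$ with $F(Y',S')\le(1+\epsilon)\inf F$.
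> 2. Starting from $Y'$, process the nodes one at a time. At node $v$, the delay $D^o(\cdot,S')$ is affine in the row $(y_{vi})_i$. Keep the designated items of $v$, and fill its other slots with the items whose coefficients are most negative.
> 3. Return the resulting placement $X'$ and the powers $S'$.

**Theorem 1. Approximation against all powers.** *For any instance and any $\epsilon\in(0,1)$, Algorithm 1 runs deterministically in time polynomial in the input size and $\log(1/\epsilon)$. It returns $(X',S')\in\mathcal D_X\times\mathcal D_S$ with $D^o(X',S')\le(1+\epsilon)\Phi(1/e)$. Consequently, for every $Y\in\mathcal D_Y$ and every $S\in\mathcal D_S$,*

$$
D^o(X',S')\le(1+\epsilon)\Big[\frac{D^{\rm ub}(S)}e+\Big(1-\frac1e\Big)D^o(Y,S)\Big]. \tag{7}
$$

*Proof.* See Appendix B. ∎

Up to the factor $1+\epsilon$, no method of choosing the powers in (1), including exhaustive search, gives a better bound than (7).

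### B. Removing the Offset

The term $D^{\rm ub}(S)/e$ can be large at jointly optimal powers, and it is infinite if these powers switch off a link. Malak et al. observe that the offset disappears if one maximizes $D^{\rm ub}(S)-D^o(X,S)$. They reject this objective as a way of choosing powers, and indeed its baseline moves with $S$.

We use the fixed baseline $\bar D$. The *joint gain* $\bar D-D^o(X,S)$ has the same optimizers as the delay. A bound on it does not follow by rearranging (7). The function $\Phi$ is concave, so $\Phi(1/e)\ge\bar D/e+(1-1/e)D^*$, which is the wrong direction.

What we need is a power vector that moves toward the jointly optimal one without starving any link. The geometric mean of two power vectors fails, because it vanishes wherever either vector does. The next lemma modifies it on the links whose power falls by more than the dynamic range.

**Lemma 1. Interpolation of powers.** *Let $\alpha=1/(2\ln\Gamma+8/3)$. For any $S^0,S^1\in\mathcal D_S$ with $S^0$ positive, there is $S\in\mathcal D_S$ such that every link satisfies*

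$$
d_\ell(S)\le(1-\alpha)d_\ell(S^0)+\alpha d_\ell(S^1)\quad\text{and}\quad d_\ell(S)\le e(1-\alpha)\,d_\ell(S^0). \tag{8}
$$

*Hence, for any loads $0\le w_\ell\le\bar w_\ell$,*

$$
\sum_\ell\Big(w_\ell+\frac{\bar w_\ell-w_\ell}e\Big)d_\ell(S)\le(1-\alpha)\sum_\ell\bar w_\ell d_\ell(S^0)+\alpha\sum_\ell w_\ell d_\ell(S^1). \tag{9}
$$

*The lemma remains true with $1/\gamma$ in place of $f(\gamma)$. It also remains true with $\Gamma$ replaced by any upper bound on the ratios $I_\ell(S)/I_\ell(\tilde S)$ over $S,\tilde S\in\mathcal D_S$.*

*Proof.* See Appendix C. ∎

**Theorem 2. Approximation of the joint gain.** *On every instance with $D^*<\bar D$, Algorithm 1 with a suitable $\epsilon$ runs in polynomial time and returns a pair with*

$$
\bar D-D^o(X',S')\ \ge\ \frac{\bar D-D^*}{2\ln\Gamma+3}. \tag{10}
$$

*Proof.* See Appendix D. ∎

The ratio depends on the instance only through $\Gamma$. In the remaining case $D^*=\bar D$, Theorem 1 already gives a delay of at most $(1+\epsilon)D^*$.

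### C. Optimality of the Guarantees

An algorithm *achieves offset* $\theta$ if, given $\epsilon>0$, it finds a feasible pair of delay at most $(1+\epsilon)\Phi(\theta)$ in time polynomial in the input size and $1/\epsilon$. It *achieves ratio* $\alpha$ if, whenever $D^*<\bar D$, it finds a feasible pair with joint gain at least $\alpha(\bar D-D^*)$ in polynomial time. Algorithms here are deterministic.

The first limits are inherited from caching with fixed delays. They follow routinely from [12] and [2].

**Proposition 2. Limits on general paths.** *Assume P ≠ NP. On geometric instances with a wired backhaul, no algorithm achieves an offset $\theta<1/e$, and no polynomial-time algorithm approximates $D^*$ within a constant factor.*

*Proof.* See Appendix E. ∎

The next limits are caused by power control. A *single-cache instance* is a geometric instance in which:

- all nodes lie on a line, and all links are wireless;
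- every path consists of a user, a relay and a designated source;
- relays have no cache, and each user has at most one slot.

For fixed powers, such an instance is solved exactly by letting each user store the item that saves it the most delay.

We state the Unique Games Conjecture (UGC) of Khot [13] in Appendix F. A proof has been announced in [14]. We keep it as an explicit hypothesis, and part (a) below does not use it.

**Theorem 3. Limits with one cache per path.** *Assume P ≠ NP. For an integer $m\ge4$, let $\Gamma_m=2+m^3e^m$.*

*(a) No algorithm achieves ratio $(2\ln2)/(m-2)$ on single-cache instances with $\Gamma\le\Gamma_m$.*

*(b) Under UGC, no algorithm achieves ratio $1/(2(m-2))$ on these instances.*

*(c) Under UGC, no algorithm achieves an offset $\theta<1/e$ on all single-cache instances.*

*Proof.* See Appendix F. ∎

For large $\Gamma_0$, the choice $m=\lfloor\ln\Gamma_0-3\ln\ln\Gamma_0\rfloor$ gives $\Gamma_m\le\Gamma_0$. Theorems 2 and 3 then yield the following.

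**Corollary 1. Threshold for the joint gain.** *Assume P ≠ NP. As $\Gamma_0\to\infty$, the supremum of the ratios achievable on instances with $\Gamma\le\Gamma_0$ is $\Theta(1/\log\Gamma_0)$. Under UGC it is $(1+o(1))/(2\ln\Gamma_0)$.*

Under the hypotheses of part (c), the improved fixed-power offset $(1-1/L)^L$ does not extend to the joint problem for any $L$. The hard instances use node-dependent noise and budgets, and some of their links run at very low SINR. They do not exclude better guarantees when every link has high SINR.

## IV. Numerical Example

The following example is computed in closed form. A node with one cache slot requests two items, each at rate $1$. Item 1 arrives over a wireless link with unit gain, noise and budget. Item 2 arrives over a wired link of delay $M>1$. Then $\Gamma=2$, $\bar D=M+1$, $D^*=1$ and $\Phi(1/e)=1+M/e$.

The RCF of [1] imposes $y_1+y_2=1$, and its objective is

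$$
(1-y_1)f(s)+(1-y_2)M=M+(1-y_1)\big(f(s)-M\big).
$$

Take $y_1=1$ and any $s>0$ with $f(s)>M$. This point is a local minimum, and it is optimal in each block of variables when the other block is fixed. Its vector of request delays $(0,M)$ is Pareto optimal. Yet it attains only a fraction $1/M$ of the joint gain. For $M=100$ its delay is $100$, while $\Phi(1/e)<38$.

In contrast, $F=f(s)e^{-y_1}+Me^{-y_2}$ is minimized only at $s=1$. Rounding then stores item 2, which is the joint optimum.

On general networks with dynamic ranges of 10, 20 and 30 dB, Theorem 2 guarantees at least 13%, 8.1% and 5.9% of the optimal joint gain, respectively.

## V. Conclusion

A jointly log-convex relaxation turns the fixed-power bound of [1] into a polynomial-time bound against all powers, with the same constant up to a factor $1+\epsilon$. It also approximates the joint gain within a factor $2\ln\Gamma+3$. Under the stated complexity assumptions, the first guarantee is optimal and the second is optimal to leading order. Our algorithm is centralized and assumes fixed routes. Distributed implementations, joint routing and the high-SINR threshold are natural next questions.

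## Appendix A: Proof of Proposition 1

With $\gamma=e^t$,

$$
\frac{d}{dt}\ln f(e^t)=-\frac{\gamma}{(1+\gamma)\ln(1+\gamma)}.
$$

The function $(1+\gamma)\ln(1+\gamma)$ is convex, vanishes at $0$ and has slope $1$ there. Its ratio to $\gamma$ is therefore nondecreasing and at least $1$. So the derivative above is nondecreasing and lies in $[-1,0)$. This gives three properties:

$$
f\text{ is decreasing},\qquad \ln f(e^t)\text{ is convex},\qquad f(\gamma/A)\le Af(\gamma)\ \text{ for }A\ge1. \tag{11}
$$

The function $1/\gamma$ has the same three properties.

By (2), $\ln\mathrm{SINR}_\ell$ is an affine function of $P$ minus a log-sum-exp. It is thus concave, with partial derivatives in $[-1,1]$. Hence $\ln d_\ell$ is convex in $P$, with partial derivatives in $[-1,1]$.

Since paths are simple, the logarithm of each term of (6) has these two properties in $(Y,P)$. A sum of log-convex functions is log-convex. The gradient of $\ln F$ is a convex combination of the gradients of the logarithms of the terms, so its entries lie in $[-1,1]$.

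Finally, the change of variables $P=\ln S$ preserves the KKT conditions at positive powers. In a differentiable convex program, these conditions imply global optimality. ∎

## Appendix B: Proof of Theorem 1

*a) Rounding.* Step 2 is a simple form of the rounding in [3], [4]. Fix positive powers $S$. Each product in $w_\ell(Y)$ contains at most one entry of row $v$. So $D^o$ is affine in that row, with nonpositive coefficients. Since $c_v$ is an integer, Step 2 minimizes this function over all feasible fractional rows. It therefore maps any $Y\in\mathcal D_Y$ to some $X\in\mathcal D_X$ with

$$
D^o(X,S)\le D^o(Y,S). \tag{12}
$$

*b) Approximation.* Since $1-y\le e^{-y}$, we have $D^o(Y,S)\le F(Y,S)$. For binary $x_1,\dots,x_k$,

$$
\exp\Big(-\sum_jx_j\Big)\le\frac1e+\Big(1-\frac1e\Big)\prod_j(1-x_j).
$$

Indeed, both sides equal $1$ if all $x_j$ vanish, and otherwise the left side is at most $1/e$. Thus $F(X,S)\le D^{\rm ub}(S)/e+(1-1/e)D^o(X,S)$ on $\mathcal D_X\times\mathcal D_S$. It follows that

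$$
D^o(X',S')\le D^o(Y',S')\le F(Y',S')\le(1+\epsilon)\inf F\le(1+\epsilon)\Phi(1/e).
$$

For positive $S$, inequality (7) now follows from (12). For other $S$, its right side is infinite.

*c) Running time.* Let $S^{\rm eq}$ split each budget equally among the outgoing wireless links. We use the elementary bounds

$$
\frac1\gamma\le\frac{f(\gamma)}{\ln2}\le1+\frac1\gamma. \tag{13}
$$

The upper bound gives a rational $U\ge D^{\rm ub}(S^{\rm eq})$ of polynomial size. Then $F(Y,S^{\rm eq})\le U$ for all $Y\in\mathcal D_Y$.

Let $\lambda_{\min}$ be the least request rate. Every wireless link $(v,u)$ occurs in (6), so

$$
F(Y,S)\ge\lambda_{\min}3^{-|V|}\frac{N_u}{2G_{vu}s_{vu}}.
$$

Hence there is a rational $\tau>0$ of polynomial size such that $F\le U$ forces all powers to be at least $\tau$. We may therefore add the constraints $P_\ell\ge\ln\tau-1$ without changing the infimum.

Eliminate the entries of $Y$ that are forced to be $0$ or $1$. The feasible set in $(Y,P)$ is now compact and convex, and has polynomial diameter. It contains an explicit box, in which the free entries of $Y$ range over $[0,1/|\mathcal C|]$ and each $P_\ell$ ranges over $[\ln s^{\rm eq}_\ell-1,\ln s^{\rm eq}_\ell]$. The constraints and $\ln F$ can be evaluated to $b$ bits in time polynomial in $b$ and the input size.

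The ellipsoid method minimizes a convex function over such a set to additive accuracy $\epsilon'$, in both value and feasibility, in time polynomial in the input size and $\log(1/\epsilon')$ [17, Ch. 4]. Move its output slightly toward the center of the box to restore feasibility, and round the powers down to rationals. By the derivative bound in Proposition 1, polynomially many bits keep the total error in $\ln F$ below $\ln(1+\epsilon)$. Step 2 clearly takes polynomial time. ∎

## Appendix C: Proof of Lemma 1

Extend $x^\alpha$ to the left of $1/\Gamma$ by its tangent line:

$$
\varphi(x)=\begin{cases}x^\alpha,&x\ge1/\Gamma,\\ \Gamma^{-\alpha}(1-\alpha+\alpha\Gamma x),&0\le x\le1/\Gamma.\end{cases}
$$

This function is concave, satisfies $\varphi(1)=1$, and obeys

$$
\max\{x^\alpha,\ (1-\alpha)\Gamma^{-\alpha}\}\le\varphi(x)\le1-\alpha+\alpha x. \tag{14}
$$

Put $x_\ell=s^1_\ell/s^0_\ell$ and $s_\ell=s^0_\ell\,\varphi(x_\ell)$. By (14), $S\le(1-\alpha)S^0+\alpha S^1$ entrywise, so $S\in\mathcal D_S$.

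Fix a wireless link $\ell=(v,u)$, and let $z=I_\ell(S^1)/I_\ell(S^0)\in[1/\Gamma,\Gamma]$. Consider the probability distribution with mass $N_u/I_\ell(S^0)$ at the point $1$ and mass $G_{ju}s^0_{ju'}/I_\ell(S^0)$ at the point $x_{ju'}$, for each $(j,u')\ne\ell$. Its mean is $z$, and the mean of $\varphi$ under it is $I_\ell(S)/I_\ell(S^0)$. Jensen's inequality gives

$$
I_\ell(S)/I_\ell(S^0)\le\varphi(z)=z^\alpha.
$$

Therefore $\mathrm{SINR}_\ell(S)\ge\mathrm{SINR}_\ell(S^0)\,\varphi(x_\ell)/z^\alpha$. The two lower bounds in (14) yield

$$
\mathrm{SINR}_\ell(S)\ge\mathrm{SINR}_\ell(S^0)^{1-\alpha}\,\mathrm{SINR}_\ell(S^1)^\alpha,\qquad
\mathrm{SINR}_\ell(S)\ge\frac{1-\alpha}{\Gamma^{2\alpha}}\,\mathrm{SINR}_\ell(S^0).
$$

By (11), the first of these gives $d_\ell(S)\le d_\ell(S^0)^{1-\alpha}d_\ell(S^1)^\alpha$. The first bound in (8) follows from the inequality of arithmetic and geometric means. It is vacuous if $s^1_\ell=0$.

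The second gives $d_\ell(S)\le\Gamma^{2\alpha}(1-\alpha)^{-1}d_\ell(S^0)$. So it remains to check that

$$
2\alpha\ln\Gamma-2\ln(1-\alpha)\le1.
$$

We have $-2\ln(1-a)\le8a/3$ on $[0,3/8]$, because the left side is convex and the inequality holds at both endpoints. At $a=3/8$ it reads $(8/5)^2\le e$. Since $\alpha\le3/8$, the definition of $\alpha$ completes the check.

Wired links satisfy (8) because $e(1-\alpha)\ge1$. To obtain (9), multiply the first bound in (8) by $w_\ell$ and the second by $(\bar w_\ell-w_\ell)/e$, and sum over $\ell$. The proof used $f$ only through (11), and $\Gamma$ only through the range of $z$. ∎

## Appendix D: Proof of Theorem 2

Apply (9) with $w=w(X)$, and take infima over $X$, $S^0$ and $S^1$. This gives

$$
\Phi(1/e)\le(1-\alpha)\bar D+\alpha D^*.
$$

With $U$ as in Appendix B, we have $\Phi(1/e)\le\bar D\le U$. Theorem 1 then gives

$$
\bar D-D^o(X',S')\ge\alpha(\bar D-D^*)-\epsilon U.
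$$

Let $d_{\min}$ be the minimum of $1/\Gamma$ and the wired delays. Since $1+\mathrm{SINR}_\ell\le\Gamma$, every link delay is at least $d_{\min}$. If $D^*<\bar D$, some placement removes some request from some link. Hence $\bar D-D^*\ge\lambda_{\min}d_{\min}$. Moreover,

$$
\alpha-\frac1{2\ln\Gamma+3}\ge\frac1{3(2\Gamma+3)^2}.
$$

So (10) holds for any $\epsilon\le\lambda_{\min}d_{\min}/\big(3U(2\Gamma+3)^2\big)$. Such an $\epsilon$ can be chosen with polynomially many bits. ∎

## Appendix E: Proof of Proposition 2

In welfare maximization with explicit coverage valuations, each player has a list of weighted nonempty sets of goods. Each good is given to at most one player, and a player earns the weight of each listed set that meets its bundle. Approximating the optimal total $\mathrm{OPT}$ within any constant above $1-1/e$ is NP-hard ([12]; see [11, Sect. 1] for this form).

Create an item for each player and a node with one slot for each good. Add a user without a cache and a backbone node that stores everything. For each set $T$ listed by player $i$, create a request for $i$ whose rate is the weight of $T$. Its path runs from the user through the nodes of $T$ to the backbone. The last hop is wired with delay $M$, and the other hops are wireless. Place the nodes at consecutive integers, with unit noise and unit budgets.

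Placements correspond to allocations. Let $\mathrm{val}(X)$ be the welfare of $X$, and let $\Lambda$ be the total weight. Let $C_0$ bound the wireless part of $D^{\rm ub}(S^{\rm eq})$, which does not depend on $M$. Then

$$
D^o(X,S)\ge M(\Lambda-\mathrm{val}(X)),\qquad\Phi(\theta)\le C_0+M\big(\Lambda-(1-\theta)\mathrm{OPT}\big).
$$

An algorithm with offset $\theta$, run with $\epsilon\le1$, thus finds welfare at least $(1-\theta)\mathrm{OPT}-\epsilon\Lambda-2C_0/M$. We have $\mathrm{OPT}\ge\Lambda/|\mathcal R|$. If $\theta<1/e$, an inverse polynomial $\epsilon$ and a large $M$ of polynomial size contradict the cited hardness.

For the second claim, as in [2], take two players with the same list of unit-weight sets. Deciding whether $\mathrm{OPT}=\Lambda$ is the NP-complete set splitting problem. In that case $D^*\le C_0$, and otherwise $D^*\ge M$. The ratio $M/C_0$ can be made larger than any constant. ∎

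## Appendix F: Proof of Theorem 3

We build a ring of links in which each link interferes with the next. Removing all the load from one link lets a long stretch of the ring readjust its powers, and gains about $2\ln\Gamma$. Removing the same amount of load in small pieces from many links gains about $1$. A unique game decides which of the two is possible. We first analyze an idealized ring and then realize it on a line.

### 1) The ring

Let $h=m^2$, $\rho=1+1/m$ and $\mu=m^{-3}$, and let $q\ge2$ be an integer. The ring has links $j\in\mathbb Z_{qh}$. The *position* of $j$ is the number $t\in\{1,\dots,h\}$ with $t\equiv j\pmod h$. The $q$ links in position $h$ are called *selectors*, and link $ih$ is selector $i$.

A link $j$ in position $t$ has noise, weight and budget

$$
\nu_j=\mu\rho^{\,t-1-h},\qquad b_j=\prod_{t'=1}^{t-1}(1+\nu_{t'}),\qquad \hat s_j=\begin{cases}\rho^t,&t<h,\\1,&t=h.\end{cases}
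$$

Put $W=\prod_{t=1}^h(1+\nu_t)$. Then $1\le W\le e^{\mu h}=e^{1/m}$, and

$$
\hat s_{j-1}/\nu_j=\rho^h/\mu\le m^3e^m. \tag{15}
$$

For $z\in[0,1]^q$, let $\tilde z_j=z_i$ if $j$ is selector $i$, and $\tilde z_j=1$ otherwise. Define

$$
\Psi(z)=\inf_{0\le s_j\le\hat s_j}\ \sum_j\tilde z_j\,b_j\,\frac{\nu_j+s_{j-1}}{s_j},\qquad\bar\Psi=\sum_jb_j(1+\nu_j).
$$

The choice $s\equiv1$ shows that $\Psi(z)\le\bar\Psi$. Let $H=W(2\ln\Gamma_m+3)$, and note that $H$ does not depend on $q$.

**Lemma 2.** *The ring has the following properties.*

*(i) If $z$ is positive, then $\Psi(z)\ge\bar\Psi+W\sum_i\ln z_i$.*

*(ii) If $\sum_i(1-z_i)\le1$, then $\Psi(z)\ge\bar\Psi-H$.*

*(iii) If $1+\mu\le\beta\le\rho$ and some $z_i\le\beta^{-2h}$, then $\Psi(z)\le\bar\Psi-2h\big(1-(1+\mu)/\beta\big)$.*

*Proof.* (i) A finite cost requires positive powers, so put $P_j=\ln s_j$. By $e^x\ge1+x$, term $j$ is at least

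$$
b_j\nu_j(1+\ln\tilde z_j-P_j)+b_j(1+\ln\tilde z_j+P_{j-1}-P_j).
$$

A selector has $b_j(1+\nu_j)=W$ and $b_{j+1}=1$. Every other link has $b_j(1+\nu_j)=b_{j+1}$. Summing over $j$ therefore gives

$$
\bar\Psi+W\sum_i\ln z_i+(1-W)\sum_iP_{ih}.
$$

The last term is nonnegative, since $W\ge1$ and selectors have budget $1$.

(ii) The ring is a network with delay function $1/\gamma$. By (15), its interference plus noise varies by a factor of at most $\Gamma_m$. Apply (9) with $S^0\equiv1$ and $\alpha=1/(2\ln\Gamma_m+8/3)$, and take the infimum over $S^1$:

$$
\Psi\big(z+(\mathbf 1-z)/e\big)\le(1-\alpha)\bar\Psi+\alpha\Psi(z).
$$

By convexity of the exponential, $z_i+(1-z_i)/e\ge e^{-(1-z_i)}$. So by (i) the left side is at least $\bar\Psi-W$. Hence $\bar\Psi-\Psi(z)\le W/\alpha\le H$.

(iii) Rotate the ring so that the selector in question is link $0$. Set

$$
s_j=\beta^{\,j-h}\quad(0\le j\le h),\qquad s_j=\beta^{\,j+h}\quad(-h\le j\le-1),
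$$

and $s_j=1$ elsewhere. Since $s_h=s_{-h}=1$, this is consistent also when $q=2$. It is feasible because $\beta\le\rho$.

Consider the $2h$ links with $-h<j\le h$. Each has $\nu_j\le\mu s_{j-1}$. For $j\ge1$ this follows from $\beta\le\rho$, and for $j\le0$ it follows from $s_{j-1}\ge1$. Each also has $\tilde z_js_{j-1}/s_j\le1/\beta$. For $j\ne0$ this holds because $s_{j-1}/s_j=1/\beta$, and for $j=0$ because $s_{-1}/s_0=\beta^{2h-1}$.

So each of these terms is at most $b_j(1+\mu)/\beta$, whereas it contributes at least $b_j\ge1$ to $\bar\Psi$. Every other link has $s_j=s_{j-1}=1$, so its term does not exceed its contribution to $\bar\Psi$. ∎

### 2) Unique games

A *$k$-ary game* has variables, labels $\{1,\dots,q\}$, and constraints $C$ with positive rational weights $\omega_C$ that sum to $1$. A constraint lists variables $a_1,\dots,a_k$, possibly with repetition, and permutations $\pi_1,\dots,\pi_k$ of the labels. Under a labeling $\sigma$, its *values* are $\pi_r(\sigma(a_r))$ for $r=1,\dots,k$. It is *unanimous* if these values are all equal, and *scattered* if they are pairwise distinct.

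The problem $\mathrm{Gap}(k,\kappa,\eta)$ is to distinguish two cases.

- YES: some labeling makes constraints of total weight at least $\kappa$ unanimous.
- NO: every labeling makes constraints of total weight at least $1-\eta$ scattered.

The 2-to-2 Games Theorem implies that, for every small $\eta>0$, there is a constant $q$ for which $\mathrm{Gap}(2,\frac12-\eta,\eta)$ is NP-hard ([15]; see [16] for this statement). UGC asserts the same for $\mathrm{Gap}(2,1-\eta,\eta)$ on bipartite games.

UGC implies the same for $\mathrm{Gap}(k,1-\eta,\eta)$, for every fixed $k\ge2$. This follows from a standard sampling step in the spirit of [18]. Start from a bipartite game with parameter $\eta'$, and write each edge as a permutation from left labels to right labels. Draw a right vertex according to its weight, and then draw $k$ independent edges at it. These edges form one constraint on the left variables.

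In the YES case, the unanimous weight is at least $1-k\eta'$. In the NO case, fix a labeling of the left side, and let $Q_v$ be the distribution of the value of a random edge at the right vertex $v$. Two given values coincide with probability

$$
\mathbb E_v\sum_iQ_v(i)^2\le\mathbb E_v\max_iQ_v(i)\le\eta'.
$$

So the scattered weight is at least $1-k^2\eta'$, and we take $\eta'=\eta/k^2$.

Now give each constraint $C$ its own ring. Let $z^C_i(\sigma)$ be $1$ minus the fraction of the $k$ values of $C$ that equal $i$. Then $\sum_i(1-z_i^C(\sigma))=1$. Define

$$
\Psi^*(\theta)=\min_\sigma\sum_C\omega_C\,\Psi\big(\theta\mathbf 1+(1-\theta)z^C(\sigma)\big).
$$

A scattered constraint has $k$ entries of $z^C$ equal to $1-1/k$, and its other entries equal $1$. Apply Lemma 2(i) to the scattered constraints and Lemma 2(ii) to the rest. In the NO case this gives

$$
\Psi^*(0)\ge\bar\Psi-g_{\rm no},\qquad g_{\rm no}=e^{1/m}\,k\ln\frac k{k-1}+\eta H. \tag{16}
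$$

A unanimous constraint has an entry of $z^C$ equal to $0$. In the YES case, if $1+\mu\le\beta\le\rho$ and $\theta\le\beta^{-2h}$, Lemma 2(iii) gives

$$
\Psi^*(\theta)\le\bar\Psi-g_{\rm yes},\qquad g_{\rm yes}=2\kappa h\Big(1-\frac{1+\mu}\beta\Big). \tag{17}
$$

### 3) Realization on a line

**Lemma 3.** *Fix $m,k,q$ and $\zeta>0$. From a $k$-ary game one can construct in polynomial time an integer $K$ and a single-cache instance with $\Gamma\le\Gamma_m$ such that*

$$
\Psi^*(\theta)\le\frac{\Phi(\theta)}{K\ln2}\le\Psi^*(\theta)+\zeta\qquad\text{for all }\theta\in[0,1]. \tag{18}
$$

*Proof.* The catalog is the set of labels. Create a user with one slot for each variable, and one extra user without a cache. For each link $j$ of each ring, create a source $T_j$ that stores the whole catalog, a relay $R_j$ without a cache, and the link $(T_j,R_j)$. We suppress the ring in this notation.

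Place the users and relays at the integers $1,\dots,Z$. Place $T_{j-1}$ at distance $\delta\le1/2$ to the right of $R_j$. Choose $\delta$ to be a power of $1/2$ for which $K=\delta^{-n}$ is an integer. The gain from $T_{j-1}$ to $R_j$ is $K$. For all other pairs of distinct nodes, the gain lies in $[Z^{-n},2^n]$.

Give $T_j$ the budget $\hat s_j$, and give each relay the budget $1$. Let $J$ be an integer of polynomial magnitude that is at least $2^n$ times the sum of all budgets. The noise is $K\nu_j$ at $R_j$ and $J$ at each user. The ratio in (3) is then at most $2$ at a user. By (15), it is at most $1+m^3e^m+J/(K\nu_j)$ at $R_j$. So $\Gamma\le\Gamma_m$ once $K\ge J/\min_j\nu_j$.

Let $g_j$ be the gain from $T_j$ to $R_j$, and choose a rational $\tilde g_j\in[g_j,(1+1/K)g_j]$. Link $j$ of ring $C$ serves requests of total rate $\omega_Cb_j\tilde g_j$, on paths of the form (user, $R_j$, $T_j$):

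- If $j$ is not a selector, the extra user requests item $1$ at this rate.
- If $j$ is selector $i$, then for each $r=1,\dots,k$ the user $a_r$ requests item $\pi_r^{-1}(i)$ at $1/k$ of this rate.

Identical requests are merged, and the links from relays to users that these paths need are added.

Filling an empty slot increases no load. So it suffices to consider full placements, which are labelings $\sigma$. Under $\sigma$, the load of selector $i$ in ring $C$ is multiplied by exactly $z_i^C(\sigma)$, and the other ring links keep their loads.

The link $(T_j,R_j)$ has SINR $g_js_j/(K\nu_j+Ks_{j-1}+J_j)$, where the remaining interference $J_j\ge0$ satisfies $J_j+g_js_j\le J$. By (13),

$$
\frac{\nu_j+s_{j-1}}{s_j}\ \le\ \frac{g_j\,d_j(S)}{K\ln2}\ \le\ \Big(1+\frac J{K\nu_j}\Big)\frac{\nu_j+s_{j-1}}{s_j}. \tag{19}
$$

The links to users have nonnegative cost, so the lower bound in (18) follows.

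For the upper bound, give each link to a user the power $1/Z$. This is feasible, and its SINR is at least $Z^{-n-1}/(2J)$ for any feasible source powers. The total request rate is at most the constant $2^{n+1}qhW$. So the total cost of these links is bounded by a polynomial in the size of the game that does not depend on $K$. After division by $K\ln2$, this cost is at most a polynomial divided by $K$. The same is true of the errors from (19) and from $\tilde g_j/g_j$, because $\Psi^*(\theta)\le\bar\Psi$ and $\bar\Psi$ is a constant. A polynomially large $K$ makes their sum at most $\zeta$. ∎

### 4) Completion of the proof

Measure delays in units of $K\ln2$. The constructed instances have $D^*<\bar D$, since a user can serve one of its own requests. By (16) and (18), every feasible pair in the NO case has delay at least $\bar\Psi-g_{\rm no}$. It suffices to show that each hypothetical algorithm returns, in the YES case, a delay below this value by a positive constant. Evaluating its output then decides the game.

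*Parts (a) and (b).* Take $\theta=0$ and $\beta=\rho$ in (17). Then

$$
g_{\rm yes}=2\kappa m^2\,\frac{m^{-1}-m^{-3}}{1+m^{-1}}=2\kappa(m-1).
$$

In the YES case, an algorithm with ratio $\alpha\le1$ returns a delay of at most

$$
(1-\alpha)\Phi(1)+\alpha\Phi(0)\le\bar\Psi+\zeta-2\alpha\kappa(m-1).
$$

For small $\zeta$, it therefore decides the game if $2\alpha\kappa(m-1)>g_{\rm no}$. Note that

$$
e^{1/m}\le\frac m{m-1}<\frac{m-1}{m-2}.
$$

For (a), take $k=2$, $\kappa=\frac12-\eta$ and $\alpha=(2\ln2)/(m-2)$. As $\eta\to0$, the two sides of the required inequality tend to $2\ln2\cdot\frac{m-1}{m-2}$ and $2\ln2\cdot e^{1/m}$. So it holds for small $\eta$.

For (b), take $\kappa=1-\eta$ and $\alpha=1/(2(m-2))$. Since $k\ln\frac k{k-1}\to1$, the inequality holds if we choose $k$ large and then $\eta$ small. In both parts, $\eta$ can be chosen before $q$ because $H$ does not depend on $q$.

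*Part (c).* Since $\Phi$ is nondecreasing, we may assume $0<\theta<1/e$. Take $\beta=\theta^{-1/(2h)}=1+\Theta(m^{-2})$, which lies in $[1+\mu,\rho]$ for large $m$. As $m\to\infty$,

$$
2h\big(1-(1+\mu)/\beta\big)\to\ln(1/\theta)>1.
$$

With $\kappa=1-\eta$, choose $m$ and $k$ large and then $\eta$ small, so that $g_{\rm yes}>g_{\rm no}$. This fixes $q$ and $\bar\Psi$. In the YES case, an algorithm with offset $\theta$ returns a delay of at most $(1+\epsilon)(\bar\Psi-g_{\rm yes}+\zeta)$. For small constants $\epsilon$ and $\zeta$, this is below $\bar\Psi-g_{\rm no}$. ∎
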